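\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Regret of Decentralized Task Offloading:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized epoch based offloading (DEBO), due to Wang, Ye and Lui, lets $N$ users learn an optimal assignment to $K$ edge servers of limited capacity. Their main theorem is an explicit $O(\log T)$ regret bound. In this paper, we derive that bound from three short lemmas, with Hoeffding's inequality as the only outside result. The central step adds up the users' \emph{last bids} around a cycle of servers. We also show that the theorem \emph{cannot hold exactly as printed}: its bid increment causes \emph{linear} regret on an instance with three users and three servers. Our proof covers the printed parameters whenever this increment is below an explicit threshold. On every other instance, we lower the increment and re-divide the same number of slots between exploration and matching. The printed bound then holds on \emph{all} instances, with the same leading coefficient and half the additive constant.
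\end{abstract}

\section{Introduction}
In mobile edge computing (MEC), users send tasks to nearby servers whose quality they do not know in advance. A server admits only a few tasks at once, so users who cannot talk to each other must both learn their rewards and settle who goes where. Wang, Ye and Lui~\cite{wang} model this as a multi-user multi-armed bandit (MAB) problem. Their scheme, DEBO, alternates random exploration, a decentralized auction and exploitation, and their main result~\cite[Theorem~1]{wang} is an explicit logarithmic bound on its regret.

The analysis in~\cite{wang} has several layers, as does its one-to-one predecessor~\cite{zafar}. One concentration bound controls the number of samples and another controls the estimates. An induction establishes approximate complementary slackness for server prices. The auction's output is then compared with the optimum for the estimated rewards, which is in turn compared with the true optimum. This leads us to ask ``\emph{how little is needed to obtain the same bound}''. There are two obstacles.

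First, the constants must be preserved, although the sample counts are random and each user sees only its own bids. Second, the bid increment in~\cite{wang} is the larger of two terms, and the second term is \emph{unsafe}. It depends on the reward gaps of individual users, which can be large even when two assignments are almost equally good. A smaller increment slows the auction, so the extra slots must be found without enlarging the bound.

This paper overcomes both obstacles, with the following contributions.
\begin{itemize}[leftmargin=*]
\item We give a \emph{short, self-contained} regret analysis. It uses Hoeffding's inequality once, counts the bids, and telescopes one inequality around a cycle. It needs no tail bound for sample counts, no server prices and no optimum for the estimated rewards.
\item We obtain the \emph{full numerical bound} of~\cite{wang} on every instance. The procedures of DEBO, its epoch lengths and the information it requires are unchanged. Its parameters change only when the second term of the increment exceeds a threshold.
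\item We prove that \emph{some change is necessary}, by giving an instance on which the printed parameters incur $\Omega(T)$ regret.
\end{itemize}

\section{System Model}
We adopt the homogeneous model of~\cite{wang}, with users $\mathcal{N}=\{1,\dots,N\}$ and servers $\mathcal{K}=\{1,\dots,K\}$, $K\ge2$.

\subsection{User Task Offloading}
If server $j$ processes a task of user $i$ in slot $t$, the user observes a reward $r_{ij}(t)\in[\underline r,\overline r]$ with unknown mean $\mu_{ij}$, where $\underline r>0$. The reward matrices are i.i.d.\ over time and independent of the scheme's random choices. A user whose task is not processed receives zero.

\subsection{Server Computing Capacity}
Server $j$ processes at most $M_j\ge1$ tasks per slot, and it processes all its tasks if at most $M_j$ arrive. We view it as owning $M_j$ \emph{resource units}. There are $M=\sum_jM_j\ge N$ units in total, and $j(m)$ denotes the owner of unit $m$. Let $M_{\min}=\min_jM_j$.

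\subsection{Problem Formulation}
An assignment $\bm a\in\mathcal K^N$ is \emph{feasible} if it sends at most $M_j$ users to each server $j$, and its \emph{value} is $\sum_i\mu_{ia_i}$. Let $\bm a^*$ be a feasible assignment of maximum value, not necessarily unique. If user $i$ selects server $a_i(t)$ in slot $t$, the regret is
\begin{equation}
\mathcal R(T)=T\sum_{i=1}^N\mu_{ia_i^*}-\sum_{t=1}^T\sum_{i=1}^N\mathbb E[r_{ia_i(t)}(t)],
\end{equation}
where unprocessed tasks count as zero.

Let $\Delta_{\min}>0$ be the difference between the two largest distinct values of feasible assignments, and let $\delta_{\min}=\min_i\min_{j\ne j'}|\mu_{ij}-\mu_{ij'}|$. We abbreviate
\[
L=\min\{N,K\},\quad w=\overline r-\underline r,\quad x=\frac{w}{\Delta_{\min}},\quad \rho=\frac{M}{M_{\min}}.
\]
Note that $\rho\ge K\ge2$.

\section{Decentralized Task Offloading Scheme}
In this section, we recall DEBO and then state the regret bound together with the three lemmas behind it.

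\subsection{Decentralized Epoch Based Offloading}
DEBO has parameters $\epsilon>0$, $T_1$ and $T_2$. Epoch $n=1,2,\dots$ runs the following phases.

\subsubsection{Exploration of RO}
Random offloading (RO) takes $T_1$ slots. In each, every user picks a unit independently and uniformly, and offloads to its owner. An overloaded server keeps one random task for each unit picked. Let $V_{ij}$ count the exploration tasks of user $i$ that server $j$ has processed in epochs $1,\dots,n$, and let $\tilde r^{(n)}_{ij}$ be their average reward.

\subsubsection{Matching of DAuction}
The decentralized auction (DAuction) takes $T_2$ slots. It starts with all users unassigned, $R_{im}=\tilde r^{(n)}_{ij(m)}$ and $B_{im}=0$. In each slot, every unassigned user $i$ picks a unit $m^*$ that maximizes $R_{im}-B_{im}$, and records and submits the bid
\begin{equation}\label{Eq:bid}
B_{im^*}= R_{im^*}-\max_{m:\,j(m)\ne j(m^*)}\{R_{im}-B_{im}\}+\epsilon.
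\end{equation}
A unit goes to the highest bidder among its current holder and its new bidders. The losers, including a displaced holder, are then unassigned. Ties are broken arbitrarily. The output $\bm a'$ sends each user to the owner of the unit it holds.

Two facts are immediate from these rules.
\begin{itemize}[leftmargin=2.3em]
\item[(F1)] A bid raises $B_{im^*}$ by at least $\epsilon$, by the choice of $m^*$.
\item[(F2)] A unit that has received a bid is held from then on, and its holder has the largest entry in that column of $\bm B$.
\end{itemize}

\subsubsection{Exploitation}
Users follow $\bm a'$ for $2^n$ slots. If some $V_{ij}$ is zero or some user is left unassigned, any fallback rule may be used for that epoch.

\subsection{Performance Analysis of DEBO}
\subsubsection{Main Regret Result}
The parameters printed in~\cite[Theorem~1]{wang} are
\begin{equation}\label{Eq:printed}
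\begin{aligned}
\epsilon^\circ&=\max\Bigl\{\frac{\Delta_{\min}}{5N},\ \frac{\delta_{\min}}K-\frac{3\Delta_{\min}}{4NK}\Bigr\},\\
T_1^\circ&=\max\Bigl\{\Bigl\lceil\frac{128}9\rho N^2x^2\Bigr\rceil,\ \Bigl\lceil\frac{81}2\rho^2\Bigr\rceil\Bigr\},\\
T_2^\circ&=\bigl\lceil NM(1+\overline r/\epsilon^\circ)\bigr\rceil,
\end{aligned}
\end{equation}
and the bound claimed for them is
\begin{equation}\label{Eq:claim}
\mathcal R(T)\le(T_1^\circ+T_2^\circ)N\overline r\log_2(T+2)+12N^2K\overline r.
\end{equation}

\begin{thm}\label{Thm:main}
Let $\tau=e\rho\,(1+\frac{32}9L^2x^2)$. If
\begin{equation}\label{Eq:cond}
\epsilon\le\frac{\Delta_{\min}}{4L},\quad T_1\ge\tau,\quad T_2\ge\bigl\lfloor N^2(1+w/\epsilon)\bigr\rfloor,
\end{equation}
then for every $T\ge1$ the regret of DEBO satisfies
\begin{equation}\label{Eq:main}
\mathcal R(T)\le(T_1+T_2)N\overline r\log_2(T+2)+6N^2K\overline r.
\end{equation}
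In particular, Eq.~\eqref{Eq:claim} holds on every instance, with $6$ in place of $12$, under the following choice.
\begin{itemize}[leftmargin=2em]
\item[(a)] If $\epsilon^\circ\le\frac{\Delta_{\min}}{4L}$, use $\epsilon^\circ$, $T_1^\circ$, $T_2^\circ$ unchanged.
\item[(b)] Otherwise, use $\epsilon=\frac{\Delta_{\min}}{4L}$, $T_2=\lfloor N^2(1+w/\epsilon)\rfloor$ and $T_1=T_1^\circ+T_2^\circ-T_2$.
\end{itemize}
\end{thm}
The proof is in Appendix~A. Case~(a) includes every instance on which the first term attains the maximum in $\epsilon^\circ$. Section~\ref{Sec:counter} shows that the printed parameters can fail in case~(b).

\noindent\textbf{Remark}: The exploration length $\tau$ involves $\min\{N,K\}^2$ where $T_1^\circ$ involves $N^2$. Hence Eq.~\eqref{Eq:cond} also permits much shorter exploration when users far outnumber servers.

\subsubsection{Exploration Error Probability}
Let $\xi_n=\max_{i,j}|\tilde r_{ij}^{(n)}-\mu_{ij}|$, where the error of a pair with $V_{ij}=0$ is taken to be infinite.

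\begin{lem}\label{Lem:explore}
If $T_1\ge\tau$, then $\Pr\bigl(\xi_n\ge\frac{3\Delta_{\min}}{8L}\bigr)\le2NKe^{-n}$.
\end{lem}
The proof, in Appendix~B, averages Hoeffding's bound over the binomial law of $V_{ij}$. Small sample counts therefore need no separate treatment.

\subsubsection{Decentralized Matching Error}
The remaining two lemmas are deterministic.

\begin{lem}\label{Lem:time}
If all $R_{im}$ lie in $[\underline r,\overline r]$, then DAuction assigns every user within $\lfloor N^2(1+w/\epsilon)\rfloor$ slots.
\end{lem}

\begin{lem}\label{Lem:opt}
If DAuction assigns every user in epoch $n$ and $L(\epsilon+2\xi_n)<\Delta_{\min}$, then $\bm a'$ is optimal for the true means.
\end{lem}
Both are proved in Appendix~C. Lemma~\ref{Lem:opt} handles the estimation error and the auction error in a single sum. The factor $L$ appears because a simple cycle of servers moves at most $L$ users.

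\section{Necessity of the Correction}\label{Sec:counter}
This section shows that the printed increment can drive the auction to a wrong assignment even when the estimates are exact.

\begin{thm}\label{Thm:counter}
Let $N=K=3$, $M_1=M_2=M_3=1$ and $[\underline r,\overline r]=[1,17]$. Let the rewards be deterministic, with
\begin{equation}\label{Eq:example}
(\mu_{ij})=\begin{pmatrix}17&1&6\\13&8&1\\1&11&6\end{pmatrix}.
\end{equation}
Then DEBO with the parameters of Eq.~\eqref{Eq:printed} has $\mathcal R(T)=\Omega(T)$, and so violates Eq.~\eqref{Eq:claim} for all large $T$.
\end{thm}
The proof is in Appendix~D. The step of~\cite{wang} that fails is the first claim of its Lemma~3, that the auction is exact once $K\epsilon$ is below every individual reward gap. Such gaps can cancel. Here they are all at least $5$, yet passing from assignment $(1,2,3)$ to $(3,1,2)$ loses only $11-5-5=1$.

\noindent\textbf{Remark}: The instance fits the delay model of~\cite{wang}, in which $\mu_{ij}=v_i-g_i(d_{ij})$ with $g_i$ increasing and $d_{ij}=b_i/s_j+b_i\gamma_i/f_j$. Take $b_i=1$, $(1/s_j)=(1,10,8)$, $(1/f_j)=(3,1,2)$ and $(\gamma_i)=(1,3,8)$. The rows of $(d_{ij})$ are $(4,11,10)$, $(10,13,14)$ and $(25,18,24)$. In each row the reward falls as the delay grows, so suitable $v_i$ and $g_i$ exist.

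\section{Related Work}
We summarize where the scheme and the ingredients of our proof come from.

\textbf{Decentralized multi-user MAB}. The model, DEBO and the target bound are due to Wang \emph{et al.}~\cite{wang}, whose arXiv version we cite throughout. Nayyar \emph{et al.} earlier combine learning with an auction~\cite{nayyar}. Bistritz and Leshem~\cite{bistritz} and Zafaruddin \emph{et al.}~\cite{zafar} use three-phase epochs for one-to-one assignment. The analyses in~\cite{wang,zafar,bistritz} bound sample counts separately and pass through the optimum for the estimated rewards. We omit both steps, and keep their summation over epochs. Averaging a conditional tail bound is a standard device. We know of no earlier correction or shorter proof of~\cite[Theorem~1]{wang}.

\textbf{Auction algorithms}. The auction method and $\epsilon$-complementary slackness are due to Bertsekas~\cite{bertsekas}. Bertsekas and Casta\~n\'on treat identical objects~\cite{castanon}. The idea that a simple cycle makes the admissible $\epsilon$ depend on the smaller side of the problem comes from their work and from network flow theory, where dummy bidders are also standard. Naparstek and Leshem introduce the auction with local bids~\cite{naparstek}. Our Eq.~\eqref{Eq:key} is a pairwise form of their local slackness condition, and Lemma~\ref{Lem:time} adapts their count of bids. We prove what we need of these ideas, and apply them directly to the true means.

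\section{Conclusion}
In this paper, we reduce the regret analysis of DEBO to one concentration bound, one count and one telescoping sum. The main theorem of~\cite{wang} is false with its printed parameters, but its bound holds on every instance once the increment is capped at $\Delta_{\min}/(4\min\{N,K\})$ and the phase lengths are adjusted within the same total. The extensions in~\cite[Theorems~2--5]{wang} are not examined here.

\section*{Appendix}
\subsection*{A. Proof of Theorem~\ref{Thm:main}}
Assume Eq.~\eqref{Eq:cond}. If $\xi_n<\frac{3\Delta_{\min}}{8L}$, then all estimates exist and lie in $[\underline r,\overline r]$, and $L(\epsilon+2\xi_n)<\Delta_{\min}$. Lemmas~\ref{Lem:time} and~\ref{Lem:opt} then make $\bm a'$ optimal. By Lemma~\ref{Lem:explore}, this fails with probability at most $2NKe^{-n}$.

Any slot costs at most $N\overline r$. Exploiting an optimal $\bm a'$ costs nothing in expectation, since new rewards are independent of $\bm a'$. If $n_T$ epochs have begun by time $T$, then $T\ge\sum_{n<n_T}2^n=2^{n_T}-2$. Hence
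\begin{align*}
\mathcal R(T)&\le(T_1+T_2)N\overline r\,n_T+N\overline r\sum_{n\ge1}2^n\cdot2NKe^{-n}\\
&\le(T_1+T_2)N\overline r\log_2(T+2)+\frac4{e-2}N^2K\overline r,
\end{align*}
which gives Eq.~\eqref{Eq:main} because $4/(e-2)<6$.

Both (a) and (b) have $T_1+T_2=T_1^\circ+T_2^\circ$, so it remains to check Eq.~\eqref{Eq:cond} for them. A maximum is at least any weighted average. Using $\rho\ge K\ge2$, $L\le N$ and $32e/9<9.7$, we get
\begin{align*}
T_1^\circ&\ge\frac{28}{29}\cdot\frac{128}9\rho N^2x^2+\frac1{29}\cdot81\rho\\
&\ge13.7\rho N^2x^2+e\rho\ \ge\ \tau+4KN^2x^2.
\end{align*}
This settles (a), since $T_2^\circ\ge N^2(1+w/\epsilon^\circ)$. In (b), $\epsilon^\circ$ exceeds $\frac{\Delta_{\min}}{5N}$, so $\epsilon^\circ\le\delta_{\min}/K\le\overline r/K$ and $T_2^\circ\ge N^2(1+K)$. Also $T_2\le N^2(1+4Kx)$. Therefore
\[
T_1-\tau\ge KN^2(4x^2+1-4x)=KN^2(2x-1)^2\ge0.\tag*{$\square$}
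\]

\subsection*{B. Proof of Lemma~\ref{Lem:explore}}
Hoeffding's inequality~\cite{hoeffding} states that the average of $v\ge1$ i.i.d.\ variables in an interval of length $w$ differs from its mean by at least $\eta$ with probability at most $2e^{-\lambda v}$, where $\lambda=2\eta^2/w^2$. Take $\eta=\frac{3\Delta_{\min}}{8L}$, so that $\tau=e\rho(1+1/\lambda)$.

Fix $i$ and $j$. A user who is alone on its unit is always served. Hence $V_{ij}$ is binomial with $nT_1$ trials and success probability
\[
p\ge\frac{M_j}M\Bigl(1-\frac1M\Bigr)^{M-1}\ge\frac1{e\rho}.
\]
The set of successful slots is independent of the rewards. Given this set, the error of the pair $(i,j)$ is at least $\eta$ with probability at most $2e^{-\lambda V_{ij}}$, trivially so if $V_{ij}=0$. Since $1-e^{-\lambda}\ge1/(1+1/\lambda)$,
\[
\mathbb E\bigl[e^{-\lambda V_{ij}}\bigr]=\bigl(1-p(1-e^{-\lambda})\bigr)^{nT_1}\le e^{-nT_1/\tau}\le e^{-n}.
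\]
A union bound over the $NK$ pairs finishes the proof. \hfill$\square$

\subsection*{C. Proofs of Lemmas~\ref{Lem:time} and~\ref{Lem:opt}}
\emph{1) Proof of Lemma~\ref{Lem:time}:}
Let the auction run with no time limit. By (F2), the units that have received bids are held by distinct users, so there are never more than $N$ of them. When user $i$ is unassigned there are fewer than $N\le M$, so some unit $m$ has $B_{im}=0$. Just before $i$ bids on $m^*$, we thus have
\[
\overline r-B_{im^*}\ge R_{im^*}-B_{im^*}\ge R_{im}\ge\underline r,
\]
that is, $B_{im^*}\le w$. By (F1), each user bids on each unit at most $1+w/\epsilon$ times, which allows at most $N^2(1+w/\epsilon)$ bids in total. Every slot contains a bid until all users are assigned. \hfill$\square$

\smallskip
\emph{2) Proof of Lemma~\ref{Lem:opt}:}
Give each of the $M-N$ free units to a dummy user whose means and bids are all zero, and extend $\bm a'$ accordingly. Let $u_i$ be the unit of user $i$, real or dummy, and put $\beta_i=B_{iu_i}\ge0$. By (F2), $B_{iu_k}\le\beta_k$ for all $i$ and $k$.

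A real user $i$ has not changed its row of $\bm B$ since bidding $\beta_i$. For any user $k$ with $a'_k\ne a'_i$, Eq.~\eqref{Eq:bid} therefore gives $\beta_i\le R_{iu_i}-(R_{iu_k}-\beta_k)+\epsilon$, and so
\begin{equation}\label{Eq:key}
\mu_{ia'_k}-\mu_{ia'_i}\le\beta_k-\beta_i+(\epsilon+2\xi_n).
\end{equation}
For a dummy $i$, this holds without the term in parentheses, as it then reads $0\le\beta_k$.

Extend optimal assignments by letting the dummies fill the unused capacity. Among all such extensions, let $\bm a$ agree with $\bm a'$ on the most users, and suppose $\bm a\ne\bm a'$. Draw an arc from server $a'_i$ to server $a_i$ for each $i$ with $a_i\ne a'_i$. Both assignments fill every server, so in-degrees equal out-degrees and there is a simple directed cycle. Its arcs belong to users $i_1,\dots,i_\ell$, where $\ell\le K$ and $a_{i_s}=a'_{i_{s+1}}$ cyclically. At most $L$ of them are real.

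In $\bm a$, move each $i_s$ to server $a'_{i_s}$. All loads are preserved. When Eq.~\eqref{Eq:key} is summed around the cycle the $\beta$'s cancel, so the value drops by
\[
\sum_{s=1}^\ell\bigl(\mu_{i_sa'_{i_{s+1}}}-\mu_{i_sa'_{i_s}}\bigr)\le L(\epsilon+2\xi_n)<\Delta_{\min}.
\]
By the definition of $\Delta_{\min}$, the new assignment is still optimal. It agrees with $\bm a'$ on more users, a contradiction. \hfill$\square$

\subsection*{D. Proof of Theorem~\ref{Thm:counter}}
The assignments $(1,2,3)$, $(3,1,2)$, $(1,3,2)$, $(2,1,3)$, $(3,2,1)$ and $(2,3,1)$ have values $31$, $30$, $29$, $20$, $15$ and $3$. Thus $\Delta_{\min}=1$. Also $\delta_{\min}=5$, so $\epsilon=\epsilon^\circ=19/12$ and $T_2^\circ=106$.

With exact estimates, the auction runs as follows. Every choice and outcome is forced by $3\epsilon<5$ and $6<4\epsilon<7$, and no ties occur.

\begin{center}
\footnotesize
\setlength{\tabcolsep}{3pt}
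\begin{tabular}{cccccl}
\toprule
Slot&User&$R_{i\cdot}-B_{i\cdot}$ before bid&Server&Bid&Outcome\\
\midrule
1&1&$(17,1,6)$&1&$11+\epsilon$&wins\\
1&2&$(13,8,1)$&1&$5+\epsilon$&loses\\
1&3&$(1,11,6)$&2&$5+\epsilon$&wins\\
2&2&$(8-\epsilon,8,1)$&2&$2\epsilon$&loses\\
3&2&$(8-\epsilon,8-2\epsilon,1)$&1&$5+3\epsilon$&loses\\
4&2&$(8-3\epsilon,8-2\epsilon,1)$&2&$4\epsilon$&loses\\
5&2&$(8-3\epsilon,8-4\epsilon,1)$&1&$5+5\epsilon$&ousts user 1\\
6&1&$(6-\epsilon,1,6)$&3&$2\epsilon$&wins\\
\bottomrule
\end{tabular}
\end{center}

The output is $(3,1,2)$, of value $30$. With some probability $q>0$, the first exploration phase samples all nine pairs, for example through three cyclic shifts in its first three slots. The estimates are then exact in every epoch, so every exploitation slot loses $1$. No slot ever earns more than $31$, and only $O(\log T)$ of the first $T$ slots lie outside exploitation. Hence $\mathcal R(T)\ge q\,(T-O(\log T))$. \hfill$\square$

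\end{document}
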